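# The optimal disturbance gain of adaptive polytopic estimation for marginally stable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, the best disturbance gain of any state estimator for a polytopic system with unknown constant mixing parameters, uniformly power-bounded dynamics and compact constraints. A robustly stable estimator exists exactly when a Hautus test holds for pairs of models. The optimal gain at disturbance level $\delta$ is then of order $\delta^\theta$ for a rational $\theta\in(0,1]$. For $q\ge3$ vertices and $n\ge72q$ states, the largest possible value of $1/\theta$ lies between $(n/(40q))^{2q-1}$ and $(110n/q)^{2q-1}$. The lower bound uses a single output, and every model in the polytope has a deadbeat observer. For time-varying mixing there is no general bound: with two vertices and five states, a robustly stable estimator can exist while every such estimator has a gain worse than a prescribed $\mathcal K$ function.

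## 1 Introduction

An estimator built on a polytopic model often has to recover the state without knowing which convex combination of the vertices generates the data. Robust stability then bounds its error by a decaying transient plus a function of the disturbance level, called the gain. For a known detectable linear system the gain is linear. This paper asks how much of that accuracy survives when the mixing parameters are unknown.

Deniz, Murillo, Sanchez and Giovanini (2019) proposed a moving horizon estimator (MHE) that alternates between the states and the mixing parameters. They assume incremental input/output-to-state stability (i-IOSS) of the plant, with bounds of power type. Their error bound inherits its exponents from the plant and the cost. The unknown mixing enters through an additional term, which is stated to vanish as the number of iterations grows. This suggests that enough computation removes the price of adaptation.

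Later work has clarified when robust estimators exist. For a known model, i-IOSS is necessary and sufficient (Allan et al., 2021; Knüfer and Müller, 2023). Muntwiler et al. (2023a) extend this equivalence to functions of the state, which covers unknown parameters, but their gains are unspecified comparison functions. The MHE of Muntwiler et al. (2023b) assumes that an exponentially stable estimator with linear gain exists. Schiller and Müller (2023) obtain bounds that contract when the data are exciting. Kjellqvist (2023) gives performance limits for finite model sets. These results leave open which gains are achievable on a polytope.

The main contribution of this paper is an answer for uniformly power-bounded polytopes under compact constraints.

1. For constant mixing, the optimal gain equals a frequency-domain quantity up to constants. Whenever a robustly stable estimator exists, this gain is of order $\delta^\theta$ (Theorems 1–3).
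2. For each fixed $q\ge3$, the worst value of $1/\theta$ has order exactly $n^{2q-1}$. The same order governs the exponent of the horizon needed for a given accuracy, even without noise (Theorem 4 and Corollary 1).
3. For time-varying mixing, the optimal gain can tend to zero arbitrarily slowly, however small the variation is (Theorem 5).

There are only $q-1$ unknown parameters, yet the power is $2q-1=2(q-1)+1$. The parameters of both competing models contribute, and so does the frequency at which their outputs agree. The lower bounds hold for every estimator, so no choice of horizon, arrival cost or iteration count avoids them.

Several ingredients are classical. Indistinguishable trajectories are the basic tool of worst-case estimation (Milanese and Vicino, 1991), and pairs of models appear in the observability theory of switched systems (Vidal et al., 2002). Chains of powers, and the counting of critical points after a perturbation, come from work on effective Łojasiewicz inequalities (Kollár, 1999). The general bounds in that literature do not give the order found here. The bound of Dinh and Pham (2016) for singular values is exponential in the matrix size, and that of Basu and Mohammad-Nezhad (2022) has twice the number of variables in its exponent.

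Section 2 states the problem and the tools. Section 3 determines the optimal gain and bounds its exponent. Section 4 constructs the two examples, and Section 5 concludes.

## 2 Preliminaries and setup

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $^*$ for the conjugate transpose. Time intervals consist of integers. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meaning.

The letter $K$ denotes a positive constant that may change from line to line. It may depend on the polytope and the constraint sets, but not on the mixing parameter, time, horizon or disturbance level. We write $f\asymp g$ if $g/K\le f\le Kg$.

### 2.2 Problem statement

Let $\mathcal A$ be the unit simplex in $\mathbb R^q$. Given real matrices $(A_i,C_i)$, put $A(\alpha)=\sum_i\alpha_iA_i$ and $C(\alpha)=\sum_i\alpha_iC_i$, and consider

$$
x_{k+1}=A(\alpha)x_k+w_k,\qquad y_k=C(\alpha)x_k+v_k. \tag{1}
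$$

Here $x_k\in\mathcal X\subset\mathbb R^n$, $w_k\in\mathcal W$ and $v_k\in\mathcal V$. The three sets are compact and contain the origin in their interiors. The parameter $\alpha\in\mathcal A$ is unknown. It is constant except in Section 4.2.

A *run* is a solution of (1) that satisfies these constraints on a time interval. Its *level* is the supremum of all $|w_j|$ and $|v_j|$ in it. Two runs are *indistinguishable* if their outputs coincide. Their parameters may differ. Our upper bounds hold for finite runs, while our lower bounds use runs defined for all $k\ge0$.

**Assumption 1.** There is $M$ such that $|A(\alpha)^k|\le M$ for all $\alpha\in\mathcal A$ and $k\ge0$.

Equivalently, all noise-free trajectories starting in some ball around the origin stay in $\mathcal X$. The first example of Deniz et al. (2019) is of this kind: one vertex has the simple eigenvalue $1$, and all other members are Schur stable.

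An *estimator* is any sequence of maps $(\bar x_0,\bar\alpha_0,y_0,\dots,y_k)\mapsto\hat x_k$, where $(\bar x_0,\bar\alpha_0)\in\mathcal X\times\mathcal A$ is a prior.

**Definition 1.** An estimator is *robustly asymptotically stable (RAS) with gain* $\gamma\in\mathcal K$ if there is $\Phi\in\mathcal{KL}$ such that, for every prior, run and $k$,

$$
|x_k-\hat x_k|\le\Phi(e_0,k)+\gamma(\delta). \tag{2}
$$

Here $e_0=|x_0-\bar x_0|+|\alpha-\bar\alpha_0|$, and $\delta$ is the level on $[0,k]$. For time-varying mixing, $\alpha_0$ replaces $\alpha$ in $e_0$.

We include the parameter error in $e_0$, as in Muntwiler et al. (2023b). The lower bounds therefore also apply to the stronger definition that omits it.

### 2.3 Paired formulation

For $\alpha,\alpha'\in\mathcal A$, set

$$
F=\begin{bmatrix}A(\alpha)&0\\0&A(\alpha')\end{bmatrix},\qquad
H=\begin{bmatrix}C(\alpha)&-C(\alpha')\end{bmatrix},\qquad
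L=\begin{bmatrix}I&-I\end{bmatrix}.
$$

**Definition 2.** The polytope is *pairwise detectable* if, for all $\alpha,\alpha'\in\mathcal A$, $|\lambda|=1$ and $z\in\mathbb C^{2n}$,

$$
Fz=\lambda z,\quad Hz=0\quad\Longrightarrow\quad Lz=0.
$$

The quantitative form of this Hautus test is

$$
\omega(\delta)=\max\Big\{|Lz|:\ \alpha,\alpha'\in\mathcal A,\ |\lambda|=1,\ \
|z|^2+\frac{|(\lambda I-F)z|^2+|Hz|^2}{\delta^2}\le1\Big\},\qquad\delta>0. \tag{3}
$$

The function $\omega$ is positive and nondecreasing. Scaling $z$ shows that $\omega(\delta)\ge\delta\,\omega(1)$ for $\delta\le1$. By compactness, $\omega(0+)=0$ if and only if the polytope is pairwise detectable.

We use four published facts.

**(F1) Matrix Fejér–Riesz theorem** (see Dritschel and Rovnyak, 2010). A matrix Laurent polynomial of degree at most one that is positive definite on $|\zeta|=1$ equals $S(\zeta)^*S(\zeta)$ there, for some $S(\zeta)=S_0+\zeta S_1$ that is invertible on $|\zeta|\le1$.

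**(F2)** Let $f=\sum_{j\ge0}f_j\zeta^j$ be a quotient of polynomials of degree at most $r$, with no pole in $|\zeta|\le1$. Then
$$
\sum_{j\ge0}|f_j|\le(1+\pi r)\max_{|\zeta|=1}|f|.
$$
This combines Hardy's inequality $\sum_{j\ge1}|f_j|\le\frac12\oint|f'|\,|d\zeta|$ (Duren, 1970) with the bound $\oint|f'|\,|d\zeta|\le2\pi r\max|f|$ of Spijker (1991). See also Boyd and Doyle (1987).

**(F3) Two-homogeneous Bézout bound** (Morgan and Sommese, 1987). A system of $a+b$ polynomial equations on $\mathbb C^a\times\mathbb C^b$, with bidegrees at most $(d_j,d_j')$, has no more isolated solutions than the coefficient of $X^aY^b$ in $\prod_j(d_jX+d_j'Y)$.

**(F4)** A positive semialgebraic function of $\kappa$ is asymptotic, as $\kappa\to\infty$, to a positive constant times a rational power of $\kappa$ (Hörmander, 1983, Appendix A.2).

## 3 Theoretical properties

We first show that $\omega$ measures the distance between indistinguishable runs. We then bound its exponent and deduce the optimal gain.

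### 3.1 Distance between indistinguishable runs

**Theorem 1.** *Let Assumption 1 hold.*

*(a) For every $\delta\in(0,1]$ and $k\ge0$ there are indistinguishable runs on $[0,\infty)$, of level at most $\delta$, with $|x_k-x_k'|\ge\omega(\delta)/K$.*

*(b) Any two indistinguishable runs on $[k-N,k]$ of level at most $\delta\ge0$ satisfy*

$$
|x_k-x_k'|\le K\,\omega\Big(\delta+\frac1{N+1}\Big). \tag{4}
$$

**Proof.** (a) Let $\alpha,\alpha',\lambda,z$ attain (3). Choose $\varrho\in(0,1]$ so that each constraint set contains the closed ball of radius $\varrho$. For $|\mu|=1$, put

$$
(x_j,x_j')=\varrho\operatorname{Re}(\mu\lambda^jz),\qquad v_j=0,\qquad v_j'=\varrho\operatorname{Re}(\mu\lambda^jHz).
$$

The process disturbances are $(w_j,w_j')=\varrho\operatorname{Re}(\mu\lambda^j(\lambda I-F)z)$. These are indistinguishable runs of level at most $\varrho\delta$. One of the choices $\mu\lambda^k\in\{1,-i\}$ gives $|x_k-x_k'|\ge\varrho\,\omega(\delta)/\sqrt2$.

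(b) Put $\varepsilon=\delta+1/(N+1)$. Since levels are bounded, we may assume $\varepsilon\le K$. Let

$$
G(\zeta)=\begin{bmatrix}I-\zeta F\\H\\ \varepsilon I\end{bmatrix}.
$$

We construct a causal filter $R$ with $RG=L$ and a small impulse response.

By (F1), $G^*G=S^*S$ on the unit circle. Averaging this identity over the circle gives $|S_1|\le K$. By (3),

$$
|LS(\zeta)^{-1}|\le\omega(\varepsilon)/\varepsilon\qquad(|\zeta|=1). \tag{5}
$$

The function $\Theta=GS^{-1}$ has no pole in the closed disc and is isometric on the circle.

*Step 1: pointwise left inverses.* Write $\zeta=r\zeta_0$ with $|\zeta_0|=1$ and $0\le r<1$. Assumption 1 gives $(1-r)|z|\le M|(I-\zeta F)z|$. Hence

$$
\begin{aligned}
|S(\zeta)z|&\le|G(\zeta_0)z|+(1-r)|S_1||z|\\
&\le|G(\zeta)z|+(1-r)(|F|+|S_1|)|z|\le K|G(\zeta)z|.
\end{aligned}
$$

So at every point of the disc, $\Theta(\zeta)$ has a left inverse of norm at most $K$.

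*Step 2: a rational left inverse.* This is a case of the matrix corona problem (Fuhrmann, 1968). We solve it directly because we need a bound on the degree.

Put $\widetilde\Theta(\zeta)=\Theta(1/\bar\zeta)^*$, so that $\widetilde\Theta\Theta=I$. The entries of $\widetilde\Theta$ have the common denominator $\zeta^{2n}\overline{\det S(1/\bar\zeta)}$. Its zeros $\zeta_1,\dots,\zeta_{2n}$, listed with multiplicity, lie in the open disc. Let $\Psi_j$ be the left inverse of $\Theta(\zeta_j)$ from Step 1, and define

$$
\Pi_0=I,\qquad \Pi_j=\Pi_{j-1}(I-\Psi_j\Theta),\qquad
\Psi=\sum_{j=1}^{2n}\Pi_{j-1}\Psi_j+\Pi_{2n}\widetilde\Theta .
$$

Telescoping gives $\Psi\Theta=I$. The $j$th factor of $\Pi_{2n}$ is the zero matrix at $\zeta_j$, so $\Psi$ has no pole in the closed disc. On the circle, $|\Psi|\le K$.

Thus $R=LS^{-1}\Psi=\sum_{j\ge0}R_j\zeta^j$ satisfies $RG=L$. Its entries are rational, with degrees bounded in terms of the dimensions alone. By (5) and (F2),

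$$
\sum_{j\ge0}|R_j|\le K\omega(\varepsilon)/\varepsilon. \tag{6}
$$

*Step 3: windowing.* Define
$$
z_j=\frac{j-k+N+1}{N+1}\,(x_j,x_j')\qquad(k-N\le j\le k),
$$
and $z_j=0$ for $j<k-N$. The outputs agree and $\mathcal X$ is bounded. Therefore the vectors $g_j=(z_j-Fz_{j-1},\,Hz_j,\,\varepsilon z_j)$ satisfy $|g_j|\le K\varepsilon$ for all $j\le k$. The identity $RG=L$ gives

$$
x_k-x_k'=Lz_k=\sum_{j\ge0}R_jg_{k-j},
$$

and (4) follows from (6). ∎

### 3.2 The exponent of the gain

**Theorem 2.** *Let the polytope be pairwise detectable, and put $\nu=2q-1$. There is a rational number $\theta$ such that $\omega(\delta)\asymp\delta^\theta$ on $(0,1]$ and*

$$
1\le\frac1\theta\le B:=8^\nu\binom{4n+\nu}{\nu}. \tag{7}
$$

We call $\theta$ the *exponent* of the polytope.

**Proof.** *Step 1: a polynomial maximization.* The points $\pm(1+i\tau)/(1-i\tau)$ with $|\tau|\le1$ cover the unit circle. Let $\xi=(\alpha,\alpha',\tau)$ range over the $\nu$-dimensional polytope $\mathcal P=\mathcal A\times\mathcal A\times[-1,1]$, and regard $z$ as a vector in $\mathbb R^{4n}$.

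Choose a sign, and let $\ell(z)$ be the real or imaginary part of one coordinate of $Lz$. Define

$$
\phi_\kappa(\xi,z)=2\ell(z)-|z|^2-\kappa\Big(\big|(\pm(1+i\tau)I-(1-i\tau)F)z\big|^2+|Hz|^2\Big),
$$

$$
V(\kappa)=\max_{\mathcal P\times\mathbb R^{4n}}\phi_\kappa\qquad(\kappa>0).
$$

For a positive definite quadratic form $W$, we have $\max(2\ell-W)=\max\{\ell^2:W\le1\}$. Also $1\le|1-i\tau|^2\le2$. Hence $\omega(\delta)^2$ is comparable to the largest of the finitely many values $V(\delta^{-2})$.

Each $V$ is positive and semialgebraic. By (F4), $\omega(\delta)\asymp\delta^\theta$ for a rational $\theta$, and one of the functions $V$ is asymptotic to a positive multiple of $\kappa^{-\theta}$. Fix that $V$. The properties of $\omega$ listed after (3) give $0<\theta\le1$.

*Step 2: an algebraic equation of degree at most $B$.* Write $X=(\xi,z)$, and let $V(\kappa,b)$ be the maximum of $\phi_\kappa(X)+b^TX$ over the same set. The term $-|z|^2$ confines the maximizers to a compact set, locally uniformly in $b$. So the maximum exists and is continuous in $b$.

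For a face $\mathcal F$ of $\mathcal P$ of dimension $f$, parametrize $\operatorname{aff}(\mathcal F)\times\mathbb R^{4n}$ by $X=X^0+EY$. Here $E$ is injective, $Y\in\mathbb R^f\times\mathbb R^{4n}$, and the second block of $Y$ is $z$. Put $\psi(\kappa,Y)=\phi_\kappa(X^0+EY)$. At a maximizer whose $\xi$ lies in the relative interior of $\mathcal F$,

$$
E^Tb=-\nabla_Y\psi,\qquad V(\kappa,b)-b^TX^0=\psi-Y^T\nabla_Y\psi. \tag{8}
$$

We claim that there is a nonzero polynomial $Q^0(T,\kappa,g)$, of degree at most $B$ in $T$, such that

$$
Q^0(\psi-Y^T\nabla_Y\psi,\ \kappa,\ -\nabla_Y\psi)\equiv0. \tag{9}
$$

If $\kappa$ and the components of $\nabla_Y\psi$ are algebraically dependent, a polynomial independent of $T$ suffices.

Otherwise $\mathbb C(\kappa,Y)$ is a finite extension of $\mathbb C(\kappa,\nabla_Y\psi)$. Its degree is the number of solutions of $-\nabla_Y\psi=g$ for generic $(\kappa,g)$. This system has $f$ equations of bidegree at most $(3,2)$ and $4n$ equations of bidegree at most $(4,1)$. By (F3), the degree is at most

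$$
\sum_j\binom fj3^{f-j}2^j\binom{4n}j4^j\le8^f\binom{4n+f}f\le B.
$$

The minimal polynomial of $\psi-Y^T\nabla_Y\psi$, with denominators cleared, then gives (9).

Set $Q_{\mathcal F}(T,\kappa,b)=Q^0(T-b^TX^0,\kappa,E^Tb)$. This polynomial is nonzero because $E^T$ is surjective. By (8) and (9),

$$
\prod_{\mathcal F}Q_{\mathcal F}(V(\kappa,b),\kappa,b)=0\qquad\text{for all }\kappa>0\text{ and all real }b.
$$

*Step 3: removing the perturbation.* Choose a real $b_0$ for which none of the polynomials $Q_{\mathcal F}(\cdot,\cdot,b_0)$ is zero. Substitute $b=tb_0$, divide each $Q_{\mathcal F}(T,\kappa,tb_0)$ by the largest power of $t$ dividing it, and let $t\to0$. We obtain finitely many nonzero polynomials in $(T,\kappa)$, each of degree at most $B$ in $T$, whose product vanishes at $(V(\kappa),\kappa)$.

One of them vanishes there for an unbounded set of $\kappa$. Two of its monomials, say $T^a\kappa^j$ and $T^{a'}\kappa^{j'}$, must then have the same order of growth. Thus $j-a\theta=j'-a'\theta$ with $0<|a-a'|\le B$. Since $\theta>0$, this gives $\theta\ge1/B$. ∎

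### 3.3 Robust stability with the optimal gain

The following lemma is the usual optimality argument of full information estimation. It holds for both constant and time-varying mixing.

**Lemma 1.** *Let $g(k)>0$ decrease to zero and let $\gamma\in\mathcal K$. Suppose that, for every $k$, all indistinguishable runs on $[0,k]$ satisfy*

$$
|x_k-x_k'|\le\sqrt{e\,g(k)}+\gamma(\delta), \tag{10}
$$

*where $e=|x_0-x_0'|+|\alpha_0-\alpha_0'|$ and $\delta$ is the larger of their levels. Then there is a RAS estimator with gain $2\gamma$.*

**Proof.** Give each run the cost $J=\sqrt{e_0g(k)}+\gamma(\delta)$, computed from its own prior error and level. The runs that explain $y_0,\dots,y_k$ form a compact set. Return the final state of one that minimizes $J$. By (10) and the triangle inequality, the error is at most $J_{\rm true}+J_{\rm opt}\le2J_{\rm true}$. This is (2). ∎

**Theorem 3.** *Under Assumption 1, a RAS estimator exists if and only if the polytope is pairwise detectable. In that case, with $\theta$ its exponent:*

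*(a) every RAS estimator has gain $\gamma(\delta)\ge\delta^\theta/K$ on $(0,1]$;*

*(b) some RAS estimator has gain $K\delta^\theta$;*

*(c) the MHE that returns the final state of a run of least level explaining $y_{k-N},\dots,y_k$ has error at most $K(\delta+1/(N+1))^\theta$, where $\delta$ is the true level on that window.*

**Proof.** Fix a prior. An estimator returns the same value on both runs of Theorem 1(a). If it is RAS, then

$$
\omega(\delta)/K\le2\Phi(\operatorname{diam}\mathcal X+\sqrt2,\,k)+2\gamma(\delta).
$$

Letting $k\to\infty$ gives $\omega(\delta)\le K\gamma(\delta)$. This proves necessity and (a).

Now assume pairwise detectability. The run selected in (c) has level at most $\delta$, so (c) follows from Theorems 1(b) and 2.

For (b), take $z=(u,0)$ in Definition 2. Together with Assumption 1, this shows that every pair $(A(\alpha),C(\alpha))$ is detectable. By compactness, there are uniformly bounded matrices $O_\alpha$ and a number $r<1$ such that $|(A(\alpha)-O_\alpha C(\alpha))^j|\le Kr^j$.

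For two indistinguishable runs, the difference $x_j-x_j'$ obeys the recursion with this stable matrix, driven by an input of norm at most $K(|\alpha-\alpha'|+\delta)$. Therefore $|x_k-x_k'|\le K(e+\delta)$. Combining this with (4) for $N=k$ gives

$$
|x_k-x_k'|\le K\min\{e,(k+1)^{-\theta}\}+K\delta^\theta\le K\sqrt{e\,(k+1)^{-\theta}}+K\delta^\theta .
$$

Lemma 1 completes the proof. ∎

**Remark 1.** Detectability of the individual models is not enough. Take $A_1=A_2=1$, $C_1=1$ and $C_2=2$. The constant states $2x$ at the first vertex and $x$ at the second produce the same output. The convergence statement in Theorem 2 of Deniz et al. (2019) therefore needs a hypothesis on pairs of models.

**Remark 2.** The estimators in (b) and (c) solve nonconvex problems globally. We do not claim that an alternating iteration attains their accuracy.

## 4 Examples and results

The first example shows that the power of $n$ in (7) cannot be lowered when $q\ge3$. The second shows that constant mixing is essential for a gain of power type. Both work for any constraint sets as in Section 2.2.

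### 4.1 Unknown linear system

**Theorem 4.** *Let $q\ge3$, let $m\ge3$ be odd, and let $n\ge24mq$. Put $D_0=2m^{2q-1}$. There is a polytope with $q$ vertices, $n$ states and one output, with $C$ independent of $\alpha$, such that:*

*(a) Assumption 1 holds and the polytope is pairwise detectable;*

*(b) if $\alpha$ is known, a linear observer has error at most $K\delta$ after $n$ samples;*

*(c) for every $k\ge0$ there are indistinguishable noise-free runs on $[0,\infty)$ with $|x_k-x_k'|\ge(k+1)^{-1/D_0}/K$;*

*(d) the exponent satisfies $1/\theta\ge D_0$.*

The system is an oscillator whose damping vanishes on exactly one curve of parameters. On that curve the frequency identifies the parameter, which gives pairwise detectability. On a second curve the damping is extremely small. Matching the frequencies on the two curves joins two chains of $m$th powers into a single chain of length $2q-1$.

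**Proof.** Put $d=q-1\ge2$. We construct a matrix $A(s)$ that is affine in $s\in\mathbb R^d$. We then restrict $s$ to a sufficiently small $d$-simplex with $0$ in its interior, whose barycentric coordinates are $\alpha$.

*Step 1: the characteristic polynomial.* Let $T_m$ be the Chebyshev polynomial and put $U(c)=2T_m(c)/c$. Since $m$ is odd, $U$ is a real polynomial with $U(0)=2m\,i^{m-1}\ne0$. With the abbreviation $b=c-s_d$, define

$$
\begin{aligned}
h(c,s)&=b\,U(c)-s_{d-1}^m,\\
P_1(c,s)&=\sum_{j=1}^{d-2}(s_{j+1}-s_j^m)^2+(c-b^m)^2,\\
P_2(c,s)&=(s_1-c^m)^2+\sum_{j=1}^{d-2}(s_{j+1}-s_j^m)^2+b^{2m},
\end{aligned}
$$

and $P=P_1P_2$. The sums are empty if $d=2$. For a small $\eta>0$, fixed in Step 3, let

$$
\chi(\zeta,s)=\zeta^mh(c,s)+\eta\,\zeta^{8m}P(c,s),\qquad c=\tfrac12(\zeta+\zeta^{-1}).
$$

Since $2\zeta^mT_m(c)=1+\zeta^{2m}$, we have

$$
1-\chi=-\zeta^{2m}+2s_d\sum_{j=0}^{m-1}(-1)^j\zeta^{2j+1}+(\zeta s_{d-1})^m-\eta\,(\zeta^{4m}P_1)(\zeta^{4m}P_2). \tag{11}
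$$

*Step 2: an affine realization.* A *network* is an acyclic directed graph with a source and a sink, whose edge weights are affine in $s$. Its *value* is the sum, over all paths from source to sink, of $\zeta^{\text{length}}$ times the product of the weights. Its *size* is the number of vertices minus one.

Series and parallel connections give products and sums of values, with size at most the sum of the sizes. A tapped delay line of size $r$ has any prescribed value $\sum_{j=1}^ra_j(s)\zeta^j$ with affine $a_j$.

The first three terms of (11) therefore need total size at most $3m$. If $\ell,\ell'$ are linear forms in $(c,s)$, then

$$
\zeta^{2m}(\ell-\ell'^m)=\zeta^{2m}\ell-(\zeta^2\ell')^m
$$

needs size at most $(2m+1)+3m\le6m$, and its square needs at most $12m$. Together, $P_1$ and $P_2$ contain $2d-1$ such squares. So (11) is the value of a network of size at most $3m+12m(2d-1)<n$.

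Identify the sink with the source, and call this vertex the root. Add a vertex whose only edge comes from the root and has weight $s_1$. Add isolated vertices until there are $n$ in total. Let $A(s)_{ji}$ be the total weight of the edges from $i$ to $j$, and let $C$ read the root coordinate.

Deleting the edges that leave the root gives the nilpotent matrix $A_0=A(I-C^TC)$. The determinant formula for a rank-one update now gives

$$
\det(I-\zeta A(s))=1-\zeta C(I-\zeta A_0)^{-1}AC^T=\chi(\zeta,s).
$$

The observer $\hat x_{k+1}=A_0\hat x_k+AC^Ty_k$ has nilpotent error dynamics, which proves (b). We also record that

$$
Au=\lambda u,\ \ \lambda\ne0\quad\Longrightarrow\quad u=(\lambda I-A_0)^{-1}AC^T\,(Cu). \tag{12}
$$

One coordinate of this vector equals $s_1Cu/\lambda$.

*Step 3: stability.* At $s=0$ and $\eta=0$, the roots of $\chi$ are the simple roots $\zeta_0$ of $1+\zeta^{2m}$. Their derivatives with respect to $\eta$ are

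$$
\frac{\zeta_0}{2m}P(\operatorname{Re}\zeta_0,0),\qquad\text{where }P(c,0)=2c^{2m}(c-c^m)^2.
$$

The roots $\pm i$ stay fixed for all $\eta$, and the others move strictly outward. By Rouché's theorem, no further root lies in $|\zeta|\le2$ for small $\eta$. Fix a small $\eta>0$. Then $A(0)$ has the simple eigenvalues $\pm i$, and all its other eigenvalues lie in the open unit disc.

Near $\zeta=i$, the variable $c$ is a holomorphic coordinate. The equation $\chi=0$ reads $Z(c,s)=0$, where

$$
Z(c,s)=h(c,s)+\eta\,\zeta(c)^{7m}P(c,s).
$$

Both $\partial_ch$ and $\partial_cZ$ equal $U(0)$ at the origin. For small real $s$, let $c_0(s)$ and $c_1(s)$ be the unique roots near zero of $h(\cdot,s)$ and $Z(\cdot,s)$, respectively. Both are analytic in $s$, and $c_0(s)$ is real. Put

$$
p(s)=P(c_0(s),s)\ge0 .
$$

We have $Z(c_0,s)=\eta\,\zeta(c_0)^{7m}p(s)$ and $Z(c_1,s)=0$. Integrate $\partial_cZ$ along the segment from $c_0$ to $c_1$, and use $-i^{7m}/i^{m-1}=i$. This gives

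$$
c_1(s)-c_0(s)=\Big(\frac{i\eta}{2m}+o(1)\Big)p(s)\qquad(s\to0). \tag{13}
$$

The corresponding eigenvalue is $\lambda(s)=1/\zeta(c_1(s))$. Since $\operatorname{Im}c=\frac12(1-|\zeta|^{-2})\operatorname{Im}\zeta$, we obtain

$$
1-|\lambda(s)|\asymp\operatorname{Im}c_1(s)\asymp p(s). \tag{14}
$$

For small $s$, the eigenvalues $\lambda(s)$ and $\overline{\lambda(s)}$ thus lie in the closed unit disc, and their spectral projections are bounded. The other eigenvalues lie inside a fixed circle of radius less than one, on which the resolvent is uniformly bounded. Cauchy's formula gives Assumption 1.

*Step 4: pairwise detectability.* Suppose $|\lambda(s)|=1$. By (13) and (14), $c=c_0(s)=c_1(s)$ is real and $h=P_1P_2=0$ at $(c,s)$.

If $P_2=0$, then $b=0$, and $h=0$ gives $s_{d-1}=0$. The remaining squares in $P_2$ give $s_1=\dots=s_{d-1}=0$ and $c=0$. Hence $s=0$.

If $P_1=0$, then $s=\sigma(c)$, where, using real odd roots,

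$$
\sigma_d(c)=c-c^{1/m},\qquad \sigma_{d-1}(c)=\big(c^{1/m}U(c)\big)^{1/m},\qquad \sigma_j(c)=\sigma_{j+1}(c)^{1/m}\quad(j\le d-2). \tag{15}
$$

Since $\sigma(0)=0$, we have $s=\sigma(c)$ in both cases. So an eigenvalue on the unit circle determines $s$.

Now let $A(s)u=\lambda u$, $A(s')u'=\lambda u'$ and $Cu=Cu'$, with $|\lambda|=1$. If $Cu=0$, then (12) gives $u=u'=0$. Otherwise $\lambda$ is an eigenvalue of both matrices, so $s=s'$, and (12) gives $u=u'$. This proves (a).

For later use, (15) also shows that for small real $c$,

$$
c_1(\sigma(c))=c,\qquad|\sigma_1(c)|\asymp|c|^{1/m^d}. \tag{16}
$$

*Step 5: two distant parameters with the same eigenvalue.* For small $r>0$, put $\varepsilon=r^{2m^{d+1}}$ and define $t\in\mathbb R^d$ by

$$
t_j=r^{m^j}\quad(j<d),\qquad t_d=r-r^{m^d}/U(r).
$$

Then $h(r,t)=0$ and $P_2(r,t)=\varepsilon/U(r)^{2m}$. Hence $c_0(t)=r$ and $p(t)=O(\varepsilon)$, so $c_1(t)=r+O(\varepsilon)$. Let $r'=\operatorname{Re}c_1(t)$.

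Implicit differentiation gives $\partial c_1/\partial s_d=1$ at $s=0$. By the implicit function theorem, there is a unique continuous path $s(\tau)$, $1\le\tau\le2$, near the origin with

$$
s_j(\tau)=\tau\sigma_j(r')\quad(j<d),\qquad\operatorname{Re}c_1(s(\tau))=r'.
$$

The whole path tends to the origin as $r\to0$, so it lies in the simplex. By (16), $s(1)=\sigma(r')$ and

$$
\operatorname{Im}c_1(s(1))=0\le\operatorname{Im}c_1(t).
$$

We claim that $\operatorname{Im}c_1(s(2))>\operatorname{Im}c_1(t)$ for all small $r$. Suppose not. Then (13) and (14) give $p(s(2))=O(\varepsilon)$ and $c_0:=c_0(s(2))=r+O(\varepsilon)$. At this point the equation $h=0$ gives

$$
b=2^m(r')^{1/m}\,\frac{U(r')}{U(c_0)},\qquad\text{so}\qquad b^m=2^{m^2}r\,(1+o(1)).
$$

Therefore $p(s(2))\ge(c_0-b^m)^2b^{2m}\ge r^4$. This is impossible for small $r$, because $2m^{d+1}>4$.

By the intermediate value theorem, some point $s^\circ$ of the path satisfies $c_1(s^\circ)=c_1(t)$. So $A(s^\circ)$ and $A(t)$ share an eigenvalue $\lambda$. By (14) and (16),

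$$
0\le1-|\lambda|\le K\varepsilon,\qquad|s_1^\circ-t_1|\ge r^{1/m^d}/K=\varepsilon^{1/D_0}/K.
$$

*Step 6: the two runs.* Let $u,u'$ be the corresponding eigenvectors, normalized by $Cu=Cu'=1$. By (12) they are bounded, and the coordinate $s_1/\lambda$ shows that $|u-u'|\ge\varepsilon^{1/D_0}/K$. For a fixed small $\varrho>0$ and any $|\mu|=1$,

$$
x_j=\varrho\operatorname{Re}(\mu\lambda^ju),\qquad x_j'=\varrho\operatorname{Re}(\mu\lambda^ju')
$$

are indistinguishable noise-free runs.

Given $k$, take $\varepsilon=\varepsilon_0/(k+1)$, where $\varepsilon_0$ is a constant small enough that Step 5 applies and $|\lambda|^k\ge1/2$. Choose $\mu$ so that $\mu\lambda^k$ is real or purely imaginary, whichever gives the larger difference at time $k$. This proves (c).

Finally, Theorems 1(b) and 2 with $\delta=0$ and $N=k$ give $(k+1)^{-1/D_0}\le K(k+1)^{-\theta}$ for all $k$. This proves (d). ∎

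Let $D(n,q)$ be the supremum of $1/\theta$ over all pairwise detectable polytopes that satisfy Assumption 1 and have $n$ states, $q$ vertices and any number of outputs.

**Corollary 1.** *For $q\ge3$ and $n\ge72q$,*

$$
\Big(\frac n{40q}\Big)^{2q-1}\le D(n,q)\le\Big(\frac{110\,n}q\Big)^{2q-1}.
$$

**Proof.** Let $m$ be the largest odd integer not exceeding $n/(24q)$. Then $m\ge3$ and $n/(24q)<m+2\le5m/3$. Hence $m>n/(40q)$, and Theorem 4 gives the lower bound.

For the upper bound, use (7), the inequality $\binom a\nu\le(\mathrm ea/\nu)^\nu$, and $(4n+\nu)/\nu\le5n/q$. Note that $40\mathrm e<110$. ∎

**Remark 3.** The same order governs the horizon. On the polytope of Theorem 4, every estimator needs at least $\epsilon^{-D_0}/K$ noise-free samples to guarantee error $\epsilon$, although $n$ samples give the exact state when $\alpha$ is known. Conversely, by Theorem 3(c), a horizon of $K\epsilon^{-D(n,q)}$ suffices without noise, for $\epsilon\le1$, on every polytope in the class.

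### 4.2 Time-varying mixing parameters

Deniz et al. (2019) also let the mixing parameters move by bounded increments. We now allow $\alpha=\alpha_k$ in (1). For two vertices, write $a_k=\alpha_{1,k}-\alpha_{2,k}\in[-1,1]$.

**Theorem 5.** *For every $\gamma_0\in\mathcal K$ there is a polytope with two vertices, five states and two outputs, with $A_1=A_2$ orthogonal, such that:*

*(a) for constant mixing it is pairwise detectable, with $\theta=1$;*

*(b) some estimator is RAS for arbitrary mixing sequences;*

*(c) for every $\rho\in(0,1]$, any estimator that is RAS with gain $\gamma$ for all sequences with $|a_k|\le\rho$ satisfies $\gamma(\delta)/\gamma_0(\delta)\to\infty$ as $\delta\to0$.*

**Proof.** We use two Liouville-type angles with interlaced denominators, a device from the theory of torus rotations (Yoccoz, 1995). Choose powers of two $r_1,r_2,\dots$ with $r_1\ge4$, $r_{j+1}\ge r_j^2$ and $\gamma_0(1/r_{j+1})\le r_j^{-2}$. Put

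$$
\vartheta_1=\sum_{j\text{ odd}}\frac1{r_j},\qquad\vartheta_2=\sum_{j\text{ even}}\frac1{r_j},\qquad\mu_l=\exp(2\pi i\vartheta_l).
$$

The numbers $1,\vartheta_1,\vartheta_2$ are rationally independent. To see this, multiply an integer relation among them by $r_j$. The terms with index above $j$ then sum to an integer that tends to zero as $j\to\infty$. These tails therefore vanish for all large $j$. Comparing consecutive tails shows that the coefficients of $\vartheta_1$ and $\vartheta_2$ are zero.

The state is $x=(\xi^1,\xi^2,\beta)\in\mathbb C\times\mathbb C\times\mathbb R\cong\mathbb R^5$. Without disturbances, the model is

$$
\xi^l_{k+1}=\mu_l\xi^l_k,\qquad\beta_{k+1}=\beta_k,\qquad
y_k=\begin{bmatrix}\sigma_k\\ \beta_k+a_k\sigma_k\end{bmatrix},\qquad\sigma_k=\operatorname{Re}(\xi^1_k+\xi^2_k).
$$

The numbers $\mu_1,\bar\mu_1,\mu_2,\bar\mu_2,1$ are distinct. So at level $\delta$, the last four samples of the first output determine $(\xi^1_k,\xi^2_k)$ to within $K\delta$, whatever the mixing sequence is.

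(a) Let $a$ be constant. Apply the filter $\prod_{l=1}^2(1-\mu_l\zeta)(1-\bar\mu_l\zeta)/|1-\mu_l|^2$, with $\zeta$ the unit delay, to the second output. It removes the oscillations and returns $\beta_k$ to within $K\delta$. Indistinguishable runs thus differ by at most $K\delta$ for $k\ge4$. Theorem 1(a) gives $\omega(\delta)\le K\delta$.

(b) Define

$$
g(N)=\frac1{N+1}+\max_{|\xi^1|,|\xi^2|\le1}\ \min_{0\le j\le N}\big|\operatorname{Re}(\mu_1^j\xi^1+\mu_2^j\xi^2)\big|.
$$

By Kronecker's theorem, long initial segments of $(\mu_1^j,\mu_2^j)$ are arbitrarily dense in the torus, and so are all their translates. Hence $g(N)$ decreases to zero.

Consider indistinguishable runs on $[0,k]$ of level at most $\delta$, and let $3\le N\le k$. At some $j\in[k-N,k]$ we have $|\sigma_j|\le K(g(N)+N\delta)$. The first output gives the same bound for $|\sigma_j'|$. The second output then gives it for $|\beta_j-\beta_j'|$. Consequently,

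$$
|x_k-x_k'|\le K\big(g(N)+N\delta\big). \tag{17}
$$

This also holds for $N<3$, because $\mathcal X$ is bounded. Orthogonality of the dynamics gives a second bound,

$$
|x_k-x_k'|\le|x_0-x_0'|+2k\delta. \tag{18}
$$

For $\delta>0$, put $N_\delta=\lceil\delta^{-1/2}\rceil$. The function $K(g(N_\delta)+N_\delta\delta)$ is bounded on the range of possible levels and tends to zero with $\delta$. It therefore has a majorant $\gamma_1\in\mathcal K$.

If $k\ge N_\delta$, use (17) with $N=N_\delta$. If $k<N_\delta$ or $\delta=0$, use (18) together with (17) for $N=k$. In all cases,

$$
|x_k-x_k'|\le\min\{e,Kg(k)\}+\gamma_1(\delta),
$$

and Lemma 1 applies.

(c) Fix $\varrho>0$ with $4\pi\varrho\le1$ such that $\mathcal X$ contains the ball of radius $2\varrho$. Given a large $j$, let $l\in\{1,2\}$ have the parity of $j$. Truncating the series gives an integer $p$ with $|\vartheta_l-p/r_j|\le2/r_{j+2}$.

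In both runs, keep the other oscillator at zero and set

$$
\xi_k^l=\varrho\exp\Big(i\Big(\frac\pi2+\frac\pi{2r_j}+\frac{2\pi kp}{r_j}\Big)\Big).
$$

This requires a process disturbance of norm at most $4\pi\varrho/r_{j+2}\le1/r_{j+2}$, which lies in $\mathcal W$ for large $j$. The phase differs from $\pi/2$ by an odd multiple of $\pi/(2r_j)$. Hence, for all $k$,

$$
|\sigma_k|\ge\varrho\sin\frac\pi{2r_j}\ge\frac\varrho{r_j}.
$$

In the first run take $\beta_k=0$ and $a_k=0$. In the second take $\beta_k'=\rho\varrho/r_j$ and $a_k'=-\beta_k'/\sigma_k$, so that $|a_k'|\le\rho$. With no measurement noise, the outputs coincide at all times. Letting $k\to\infty$ in (2) gives

$$
\gamma(1/r_{j+2})\ge\frac{\rho\varrho}{2r_j}.
$$

For $1/r_{j+2}\le\delta\le1/r_{j+1}$ we have $\gamma_0(\delta)\le r_j^{-2}$, so $\gamma(\delta)/\gamma_0(\delta)\ge\rho\varrho\,r_j/2$. These intervals cover all small $\delta>0$, and $r_j\to\infty$. ∎

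**Remark 4.** The sequences in (c) satisfy $|\alpha_{k+1}-\alpha_k|\le\sqrt2\rho$. On this polytope, allowing mixing increments of any positive size therefore changes the optimal gain from linear to worse than $\gamma_0$.

## 5 Conclusions

For uniformly power-bounded polytopes with constant mixing and compact constraints, a Hautus test on pairs of models decides whether robust state estimation is possible. Its quantitative form gives the optimal gain, which is a power of the disturbance level up to constants. The exponent is not inherited from the individual models. For fixed $q\ge3$ its worst value has order $n^{-(2q-1)}$, even when every model has a deadbeat observer. With time-varying mixing, the existence of a robust estimator implies no rate at all.

These results concern orders of decay for a fixed polytope, with constants that depend on it. The examples are worst cases and do not describe typical polytopes. We have not determined whether the bound $D(n,2)=O(n^3)$ from Theorem 2 is sharp, nor the worst exponent without Assumption 1.
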